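# On optimal confidence sets for a multidimensional regression function under α-mixing design and arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $Y_t=f(X_t)+\xi_t$, where the design is stationary, the noise is independent of it, and $f$ is centered. We construct a confidence set for $f$ that depends only on the data and the level. It has the prescribed coverage for every sample size, every stationary design and every noise sequence, random or not. Suppose that the design is exponentially α-mixing and that a positive fraction of the noise values lies in an interval of fixed length. Then the intersections of this set with Besov balls shrink at the rates previously obtained for mixing noise with moments. For a uniform design with bounded bivariate densities, the resulting bands over Hölder balls attain the exact minimax constant of the i.i.d. model with *known* noise distribution. Without bounded bivariate densities, the optimal width involves $(\ln n)^2$ in place of $\ln n$.

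**Keywords:** nonparametric regression; α-mixing dependence; confidence bands; Fisher information; exact minimax constant

**Classification:** 62G08, 62G15, 62G20

## 1. Introduction

We observe $(Y_1,X_1),\dots,(Y_n,X_n)$, where

$$Y_t=f(X_t)+\xi_t. \tag{1.1}$$

The design $(X_t)_{t\in\mathbb Z}$ is a strictly stationary process in $[0,1]^d$ with unknown law, and the vector $(\xi_1,\dots,\xi_n)$ is independent of this process. Since a constant can be moved from $f$ to the noise, we take $f$ in

$$\mathcal C_0=\Big\{g:[0,1]^d\to\mathbb R \text{ continuous};\ \textstyle\int g=0\Big\}.$$

Chesneau [3] asked how little one needs to know about the noise in (1.1). Assuming that $(Y_t,X_t)$ is exponentially α-mixing, he obtained the mean integrated squared error $((\ln n)/n)^{2s/(2s+d)}$ over Besov balls for sub-Gaussian noise and bounded bivariate design densities. With only a finite variance, and without the density condition, he obtained $((\ln n)^2/n)^{2s/(2s+d)}$. His thresholds must exceed constants determined by the unknown laws. He also observed [3, Remark 4.7] that an unknown noise distribution seems hard to handle under long-range dependence.

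Let us recall what else is known. For an i.i.d. design, long memory does not affect the rate for $f-\int f$, under Gaussian or moment conditions [11], [25], [17]. Dependent designs with Gaussian noise are treated in [2], and median-of-means methods for α-mixing data in [19]. In linear regression, a majority of outliers can be tolerated when they are independent of the design [8].

For inference, the bands of [26] for time series are asymptotic and rely on conditions on the moments and the dependence. Finite-sample bands are available for independent errors [10], [5], [4]. The exact sup-norm minimax constant was found for independent Gaussian errors in [16], [7], [1], [13].

We show that the independence of noise and design can replace the usual assumptions on the noise. A single confidence set has the following properties.

- **(i)** Its coverage is at least nominal for every $n$, every stationary design and every noise. The noise may have trends, long memory or no moments.
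- **(ii)** For an α-mixing design, it attains the rates of [3], in probability, as soon as a fixed positive fraction of the noise values stays bounded.
- **(iii)** Suppose that the design is also uniform with bounded bivariate densities, and that the empirical distribution of the noise converges to some $\mu$. Then its bands are asymptotically as narrow as the minimax bands for i.i.d. data with known noise distribution $\mu$.

Thus the guarantee (i) costs nothing to first order. To our knowledge, this is new even for an i.i.d. design. We also prove that the second logarithm is necessary in sup-norm when the bivariate densities are not bounded.

Several ingredients are borrowed. Calibration by time shifts rests on a lemma of Harris [14] (see also [18]). Multiscale constraints on residuals come from [21] and [5]. Adaptation to the Fisher information goes back to [22], and efficient trigonometric scores to [12]. The main new tool is Theorem 5.1, which shows that a small error in $f$ can lower the shifted statistics for only a few shifts. It allows finitely many calibrations to serve a whole smoothness class, however rough.

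Section 2 lists the assumptions and Section 3 describes the function classes. Section 4 contains the construction and the results. The proofs are given in Section 5.

## 2. Assumptions

The assumptions below concern only the size of the confidence set. None is needed for its coverage.

**Assumptions on the noise.** We condition on the noise and treat it as a deterministic vector, which may depend on $n$.

**H1.** There are $\varrho>0$ and $B>0$ such that, for $n$ large enough, some interval of length $B$ contains at least $\varrho n$ of $\xi_1,\dots,\xi_n$.

**H2.** The empirical distribution of $\xi_1,\dots,\xi_n$ converges weakly to a probability measure $\mu$.

**Remark 2.1.** **H2** implies **H1**. Every stationary ergodic noise satisfies **H2** almost surely, with $\mu$ the law of $\xi_1$. Under **H1**, the remaining values are unrestricted.

**α-mixing assumption.** Let $\alpha_j$ be the supremum of $|\mathbf P(E\cap E')-\mathbf P(E)\mathbf P(E')|$ over $E\in\sigma(X_t,t\le0)$ and $E'\in\sigma(X_t,t\ge j)$.

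**H3.** There are $\gamma,\beta>0$ such that $\alpha_j\le\gamma e^{-\beta j}$ for all $j\ge1$.

**Boundedness assumptions.**

**H4.** $X_0$ has a density $q$ bounded away from $0$ and $\infty$ on $[0,1]^d$.

**H5.** The pairs $(X_0,X_j)$, $j\ge1$, have uniformly bounded densities.

We set $\Lambda_n=1$ when **H5** is assumed and $\Lambda_n=\sqrt{\ln n}$ otherwise. Then

$$\lambda_n=\Lambda_n\sqrt{(\ln n)/n}$$

gives the two threshold levels of [3].

## 3. Preliminaries

### 3.1 Besov balls

For $1\le p\le\infty$ and $s>d/p$, put $s'=s-d/p$. Let $B^s_p(M)$ be the set of $g\in\mathcal C_0$ with norm at most $M$ in $B^s_{p,\infty}([0,1]^d)$. We use three standard facts (see [23], [6]).

- The ball $B^s_p(M)$ is compact for the sup-norm.
- The space $B^s_{p,\infty}$ is a Banach algebra.
- Fix an integer $r\ge s$. Let $\operatorname{osc}(G,Q)$ be the error of best uniform approximation of $G$ on a cube $Q$ by polynomials of degree at most $r$ in each variable. Summing over the dyadic cubes of side $2^{-j}$, with the usual change for $p=\infty$,

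$$\Big(\sum_Q\operatorname{osc}(G,Q)^p\Big)^{1/p}\le C\|G\|_{B^s_{p,\infty}}2^{-js'}. \tag{3.1}$$

### 3.2 Hölder balls

For $s>0$ and $r_s=\lceil s\rceil-1$, set

$$[g]_s=\max_{|\nu|=r_s}\sup_{x\ne x'}\frac{|\partial^\nu g(x)-\partial^\nu g(x')|}{|x-x'|^{s-r_s}},\qquad \Sigma^s(M,K)=\{g\in\mathcal C_0;\ [g]_s\le M,\ \|g\|_\infty\le K\}.$$

As in [7], the exact constant is given by an optimal recovery problem:

$$A=\sup\{g(0);\ g:\mathbb R^d\to\mathbb R,\ [g]_s\le1,\ \|g\|_2\le1\}.$$

Write $\Omega_R=[-R,R]^d$.

**Lemma 3.1.** *We have $0<A<\infty$. Let $\zeta>0$.*

**(i)** *There are an integer $R\ge1$, $\kappa_0\in\mathbb L_2(\Omega_R)$ and $b_0\ge0$ such that $\|\kappa_0\|_2+b_0\le A+\zeta$ and $|g(0)-\int\kappa_0g|\le b_0[g]_s$ for every $s$-Hölder function $g$ on $\Omega_R$. In particular, $\int\kappa_0=1$.*

**(ii)** *There is a compactly supported $g$ with $\int g=0$, $[g]_s\le1$, $\|g\|_2<1$ and $g(0)>A-\zeta$.*

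### 3.3 Fisher information

For any probability measure $\mu$, define

$$\mathcal I=\sup\Big\{\big(\textstyle\int\psi'd\mu\big)^2\big/\int\psi^2d\mu;\ \psi\in C^1_c(\mathbb R),\ \int\psi^2d\mu>0\Big\}\in(0,\infty].$$

By [15, Section 4.4], $\mathcal I$ is finite exactly when $\mu$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals this integral. The variance of $\mu$ is at least $1/\mathcal I$.

## 4. Confidence set and results

### 4.1 Construction

A *triple* $(\psi,\kappa,\varepsilon)$ consists of

- a score $\psi(y)=\sum_jc_je^{i\theta_jy}$, a finite nonempty sum with $\theta_j\in\mathbb Q\setminus\{0\}$ and $c_j\in\mathbb Q+i\mathbb Q$;
- a kernel $\kappa(v)=P(v)\prod_{l=1}^d(R^2-v_l^2)_+$, with $R$ a positive integer and $P$ a polynomial with rational coefficients;
- a number $\varepsilon\in\{1/8,1/9,\dots\}$.

Fix a level $1-\eta\in(0,1)$. Enumerate the triples and give them the error probabilities $\eta/2,\eta/4,\dots$ in turn. For a triple with error probability $\eta'$, put

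$$L=\lfloor\varepsilon n\rfloor,\quad I=\{L+1,\dots,n-L\},\quad m=n-2L,\quad k=\lceil\eta'(L+1)/4\rceil,$$

$$\Theta=\sum_j(1+|c_j|)|\theta_j|,\qquad\delta=\eta'\varepsilon^3/\Theta,$$

$$\mathcal Z=\{(z,h);\ n^{-1+\varepsilon}\le h^d\le n^{-\varepsilon},\ z+h\Omega_R\subset[0,1]^d\}.$$

The triple is ignored if $\mathcal Z$ is empty.

Let $\kappa_{z,h}(x)=\kappa((x-z)/h)$ and $\Gamma_h=(2mh^d\ln h^{-d})^{1/2}$. For $y\in\mathbb C^I$ with average $\bar y$, and for a shift $\tau$, define

$$N_\tau(y)=\max_{(z,h)\in\mathcal Z}\frac1{\Gamma_h}\Big|\sum_{t\in I}(y_t-\bar y)\,\kappa_{z,h}(X_{t+\tau})\Big|.$$

For $y\in\mathbb R^I$, with $\psi$ acting coordinatewise, set

$$T_\tau(y)=\max\Big\{N_\tau(\psi(y)),\ \ \varepsilon\max_j\max_{\omega\in[0,2\pi]}N_\tau\big((e^{i(\theta_jy_t+\omega t)})_{t\in I}\big)\Big\}. \tag{4.1}$$

For $|\tau|\le L$, these quantities involve only the observed design points.

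Fix a dense sequence in $\mathcal C_0$. For $g\in\mathcal C_0$, let $g^\circ$ be its first term with $\|g-g^\circ\|_\infty<\delta$. Write $Y-g(X)=(Y_t-g(X_t))_{t\in I}$. The critical value $\widehat T(g)$ is the $k$-th largest of the numbers $T_\tau(Y-g^\circ(X))$, $|\tau|\le L$. The triple *accepts* $g$ if

$$(1-\varepsilon)\,N_0\big(\psi(Y-g(X))\big)\le\widehat T(g). \tag{4.2}$$

Our confidence set $\widehat C_n$ consists of the $g\in\mathcal C_0$ accepted by each of the first $n$ triples.

### 4.2 Coverage

**Theorem 4.1.** *For every $n$, every strictly stationary design, every noise independent of the design and every $f\in\mathcal C_0$,*

$$\mathbf P(f\in\widehat C_n)\ge1-\eta.$$

Consequently, for any class $F$ containing $f$, the lower and upper envelopes of $\widehat C_n\cap F$ form a simultaneous confidence band.

**Remark 4.1.** Independence cannot be weakened to $\mathbf E(\xi_t\mid X)=0$. Add to the noise the term $S_tg(X_t)$, where $(S_t)$ is an independent stationary Markov chain of symmetric signs with a very small switching probability. With probability almost $1/2$, the data are those of the regression function $f+g$. A set valid for all such noises must therefore contain $f$ with probability at least $1-2\eta$ when the truth is $f+g$.

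### 4.3 Rates over Besov balls

Diameters of empty sets are zero. Probabilities of bounds on diameters may be read as inner probabilities.

**Theorem 4.2.** *Assume **H1**, **H3** and **H4**. Let $F=B^s_p(M)$ with $1\le p\le\infty$ and $s>d/p$. There is $C>0$ such that, with probability tending to one,*

$$\operatorname{diam}_{\mathbb L_2}(\widehat C_n\cap F)\le C\lambda_n^{2s/(2s+d)},\qquad\operatorname{diam}_{\mathbb L_\infty}(\widehat C_n\cap F)\le C\lambda_n^{2s'/(2s'+d)}.$$

*This holds uniformly over $f\in F$ and over the noises and designs satisfying the assumptions with given constants.*

**Remark 4.2.** The set $\widehat C_n$ also gives an adaptive estimator. Take any family of Besov balls totally ordered by inclusion. The closures of the nonempty sets $\widehat C_n\cap F$ are nested and compact, so they have a common point $\hat f$. For each ball of the family containing $f$, the error $\hat f-f$ obeys the bounds above with probability at least $1-\eta-o(1)$. For a *band*, the class $F$ must be specified, as is already the case for i.i.d. data [20].

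### 4.4 The exact constant

Let $F=\Sigma^s(M,K)$ and let $J\subset(0,1)^d$ be a closed cube with nonempty interior. The half-width of the band on $J$ is

$$W_n=\tfrac12\sup\{|g(x)-g'(x)|;\ x\in J,\ g,g'\in\widehat C_n\cap F\}.$$

Set

$$\rho_n(\sigma)=M^{d/(2s+d)}\Big(\frac{2d\,\sigma^2\ln n}{(2s+d)\,n}\Big)^{s/(2s+d)}.$$

**Theorem 4.3.** *Let $s,M,K>0$, and let $X_0$ be uniform on $[0,1]^d$.*

**(i)** *Assume **H2**, **H3** and **H5**. For every $\sigma>\mathcal I^{-1/2}$,*

$$\inf_{f\in F}\mathbf P\big(W_n\le A\rho_n(\sigma)\big)\to1.$$

**(ii)** *Let the design be i.i.d., and let the noise be i.i.d. with a known law $\mu$ such that $\mathcal I<\infty$. For every $0<\sigma<\mathcal I^{-1/2}$,*

$$\inf_{\hat f}\sup_{f\in F}\mathbf P\Big(\sup_J|\hat f-f|\ge A\rho_n(\sigma)\Big)\to1.$$

Applying (ii) to the midpoint of a band shows that no band of level $1-\eta$ improves on (i), even if it is required to be valid only in that i.i.d. model. When $\mathcal I=\infty$, part (i) gives $W_n=o_{\mathbf P}(((\ln n)/n)^{s/(2s+d)})$.

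### 4.5 The second logarithm

**Theorem 4.4.** *Let $F=\Sigma^s(M,K)$ and $\gamma,\beta,\zeta>0$. There is $c>0$ with the following property. For every large $n$, there are a stationary design with uniform marginal satisfying **H3**, and a stationary Gaussian noise of variance one satisfying **H1** with probability tending to one, such that*

$$\inf_{\hat f}\sup_{f\in F}\mathbf P\Big(\sup_J|\hat f-f|\ge c\big((\ln n)^2/n\big)^{s/(2s+d)}\Big)\ge1-\zeta.$$

**Conclusion and discussion.** The results for the single set $\widehat C_n$ are as follows.

| Results | Assumptions | Conclusion |
|---|---|---|
| Theorem 4.1 | model (1.1) only | coverage at least $1-\eta$ for all $n$ |
| Theorem 4.2 | **H1**, **H3**, **H4**, with or without **H5** | squared $\mathbb L_2$ diameter $O((\lambda_n^2)^{2s/(2s+d)})$ |
| Theorem 4.3 | **H2**, **H3**, **H5**, uniform design | half-width at most $(A+o(1))\rho_n(\mathcal I^{-1/2})$ if $\mathcal I<\infty$, optimal constant |
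| Theorems 4.2, 4.4 | **H1**, **H3**, **H4** | half-width $O(((\ln n)^2/n)^{s/(2s+d)})$, optimal rate |

These results have some limits. The size bounds hold in probability, and they require $s>d/p$, which [3] does not require when $p\ge2$. We do not claim that the logarithms in the $\mathbb L_2$ bound are necessary. The constant is optimal over the noises with a given limit $\mu$, but a particular predictable noise may allow narrower bands. Finally, the construction is theoretical, and we give no efficient algorithm for it.

## 5. Proofs

The letter $C$ denotes constants that do not depend on $n$. In the upper bounds, the noise is deterministic.

### 5.1 A general result and proof of Theorem 4.1

Fix a triple.

**Theorem 5.1.** *Let the design be strictly stationary, let $\xi\in\mathbb R^I$, and let $a$ be a measurable real function with $|a|\le\delta$. Call $\tau$ deflated if*

$$T_\tau(\xi+a(X))<(1-\varepsilon)T_\tau(\xi).$$

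*Then the number $D$ of deflated $\tau\in\{-L,\dots,L\}$ satisfies $\mathbf E(D)\le n\Theta^2\delta^2/\varepsilon^4$.*

**Proof.** Put $T=T_0(\xi)$ and $T^{(\tau)}=T_0((\xi_t+a(X_{t-\tau}))_{t\in I})$. By stationarity, $(T_\tau(\xi+a(X)),T_\tau(\xi))$ has the law of $(T^{(\tau)},T)$. Hence $\mathbf E(D)$ is the expected number of $\tau$ with $T-T^{(\tau)}>\varepsilon T$. There is no such $\tau$ when $T=0$. It therefore suffices to prove, for each realization of the design, that

$$\sum_{|\tau|\le L}(T-T^{(\tau)})_+^2\le n\Theta^2\delta^2T^2/\varepsilon^2. \tag{5.1}$$

Choose $(z,h)$ at which the maximum defining $T$ is attained. This choice does not depend on $\tau$. Let $(w_t)_{t\in I}$ be the vector $(\kappa_{z,h}(X_t)/\Gamma_h)_{t\in I}$ minus its average. Then $N_0(y)\ge|\sum_tw_ty_t|$ for all $y$, and (4.1) gives

$$\max_\omega\Big|\sum_tw_te^{i(\theta_j\xi_t+\omega t)}\Big|\le T/\varepsilon.$$

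Put $H_j=e^{i\theta_ja}-1$, so that $|H_j|\le|\theta_j|\delta$. By Parseval's identity, for every $\omega$,

$$\sum_{|\tau|\le L}\Big|\sum_{t\in I}w_te^{i(\theta_j\xi_t+\omega t)}H_j(X_{t-\tau})\Big|^2\le\frac{T^2}{\varepsilon^2}\sum_{t=1}^n|H_j(X_t)|^2\le\frac{T^2}{\varepsilon^2}\,n\theta_j^2\delta^2. \tag{5.2}$$

If $T=|\sum_tw_t\psi(\xi_t)|$, then

$$T-T^{(\tau)}\le\sum_j|c_j|\Big|\sum_tw_te^{i\theta_j\xi_t}H_j(X_{t-\tau})\Big|,$$

and (5.1) follows from (5.2) and Minkowski's inequality. Otherwise $T=\varepsilon|\sum_tw_te^{i(\theta_j\xi_t+\omega t)}|$ for some $j$ and $\omega$. Then $T-T^{(\tau)}$ is at most $\varepsilon$ times the modulus of the inner sum in (5.2), and (5.1) follows again. □

**Proof of Theorem 4.1.** Condition on the noise and take $a=f-f^\circ$, so that $Y-f^\circ(X)=\xi+a(X)$. Suppose that the triple rejects $f$. Then $(1-\varepsilon)T_0(\xi)>\widehat T(f)$.

Every non-deflated $\tau$ with $T_\tau(\xi)\ge T_0(\xi)$ then satisfies $T_\tau(\xi+a(X))>\widehat T(f)$, and at most $k-1$ shifts can do so. Hence either $D\ge k$, or at most $2k-2$ shifts $|\tau|\le L$ satisfy $T_\tau(\xi)\ge T_0(\xi)$.

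The sequence $(T_\tau(\xi))_{\tau\in\mathbb Z}$ is stationary, and $k\ge\eta'\varepsilon n/4$. By Theorem 5.1 and Lemma A.1, the probability of rejection is at most

$$\frac{n\eta'^2\varepsilon^2}{k}+\frac{2k-2}{L+1}\le4\eta'\varepsilon+\frac{\eta'}2\le\eta'.$$

Summing over the triples completes the proof. □

### 5.2 Size of the critical value

Assume **H3** and **H4**. For bounded $\varphi$, put $V(\varphi)=\sum_{j\in\mathbb Z}|\operatorname{Cov}(\varphi(X_0),\varphi(X_j))|$.

**Lemma 5.1.** *Let $I'$ be an interval of at most $n$ integers. Let $\varphi$ and $u_t$ be real and bounded by one, and set*

$$S=\sum_{t\in I'}u_t\big(\varphi(X_t)-\mathbf E\varphi(X_0)\big).$$

*Uniformly in these data and in even $p\in[c\ln n,C\ln n]$, where $c,C>0$ are fixed,*

$$(\mathbf ES^p)^{1/p}\le(1+o(1))\Big(\frac peV(\varphi)\sum_tu_t^2\Big)^{1/2}+O((\ln n)^6).$$

*The same bound holds if each summand is multiplied by $H(X_{t-\tau})$, where $H$ is real, $|H|\le1$ and $|\tau|\ge|I'|+(\ln n)^3$.*

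The proof is in Section 5.6. Now let $\kappa$ be any Lipschitz function supported in $\Omega_R$, and define

$$\widetilde N_\tau(y)=\max_{(z,h)\in\mathcal Z}\frac1{\Gamma_h}\Big|\sum_{t\in I}y_t\big(\kappa_{z,h}(X_{t+\tau})-\mathbf E\kappa_{z,h}(X_0)\big)\Big|.$$

Then

$$N_\tau(y)=\widetilde N_\tau(y-\bar y)\le\widetilde N_\tau(y)+\max_t|y_t|\,\widetilde N_\tau(1). \tag{5.3}$$

**Proposition 5.1.** *Fix $\varepsilon$ and $b\in(0,1)$. There is $C_0$, depending only on $\kappa$ and the constants of the design, for which the following hold. The convergence in each statement is uniform in $\tau$, in deterministic $u\in\mathbb C^I$ with $|u_t|\le1$, and in complex $H$ with $|H|\le1$.*

**(i)** *With probability tending to one, $\max_\omega\widetilde N_\tau((u_te^{i\omega t})_t)\le C_0\varepsilon^{-1/2}\Lambda_n$.*

**(ii)** *If $|\tau|\ge bn$, then with probability tending to one, $\max_\omega\widetilde N_\tau((u_tH(X_t)e^{i\omega t})_t)\le C_0\varepsilon^{-1/2}b^{-1}\Lambda_n$.*

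**(iii)** *If **H5** holds, $X_0$ is uniform and $u$ is real, then*

$$\widetilde N_\tau(u)\le\|\kappa\|_2\Big(\frac1m\sum_tu_t^2\Big)^{1/2}+o_{\mathbf P}(1).$$

**Proof.** Let $|\varphi|\le1$, with support of volume $O(h^d)$. By Lemma A.2, the lags beyond $2(\ln n)/\beta$ contribute $O(n^{-2})$ to $V(\varphi)$. Each other nonzero lag contributes $O(h^d)$, and $O(h^{2d})$ under **H5**. Therefore

$$V(\varphi)\le Ch^d\Lambda_n^2,\qquad\text{and under }\mathbf{H5},\quad V(\varphi)\le\mathbf E\varphi(X_0)^2+O(h^{2d}\ln n). \tag{5.4}$$

(i) The unnormalized sums are $O(n^2)$-Lipschitz in $(z,h,\omega)$. We may thus restrict these parameters to an $n^{-3}$-net of cardinality $O(n^{3(d+2)})$. Separate real and imaginary parts and take $p=2\lceil\ln n\rceil$.

Since $mh^d\ge n^\varepsilon/2$, Lemma 5.1 and (5.4) bound the $\mathbb L_p$ norm of each sum by $C\Lambda_n(mh^d\ln n)^{1/2}$ for large $n$. This is at most $C\varepsilon^{-1/2}\Lambda_n\Gamma_h$. The probability of exceeding $C'$ times this bound is at most $C'^{-p}$. A union bound with $C'$ large proves (i).

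(ii) Split $I$ into at most $3/b$ intervals of length at most $bn/2$. Apply the same argument to each, using the last assertion of Lemma 5.1.

(iii) Use a coarser grid. Take $O((\ln n)^2)$ bandwidths in geometric progression with ratio $1+1/\ln n$. For each bandwidth $h$, take centers on a lattice of mesh $h/\ln n$. Their number $n_h$ satisfies $\ln n_h=(1+o(1))\ln h^{-d}$.

Let $p$ be the least even integer above $2\ln n_h$, and let $\zeta>0$. The probability that one of the $n_h$ sums exceeds $(1+\zeta)\sqrt e$ times the bound of Lemma 5.1 is at most

$$n_he^{-p/2}(1+\zeta)^{-p}\le(1+\zeta)^{-p}.$$

This is polynomially small, so we may sum over the bandwidths. By (5.4), the claim holds on the coarse grid.

Each kernel of the fine net differs from one of the coarse grid by a function with sup-norm $O(1/\ln n)$ and support of volume $O(h^d)$. The corresponding values of $\Gamma_h$ have ratio $1+o(1)$. By the argument for (i), all these differences contribute $O_{\mathbf P}(1/\ln n)$. □

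**Proposition 5.2.** *Fix a triple and a compact set $F\subset\mathcal C_0$. The following hold with probability tending to one, uniformly in $f\in F$ and in the noise.*

**(i)** $\sup_{g\in F}\widehat T(g)\le C\Lambda_n$.

**(ii)** *Suppose that **H5** holds, $X_0$ is uniform and $\psi$ is real. Let $\sigma_n^2$ be the empirical variance of $(\psi(\xi_t))_{t\in I}$. Then every $g\in F$ with $\|g-f\|_\infty\le\delta$ satisfies*

$$\widehat T(g)\le\|\kappa\|_2\sigma_n+C_1\sqrt\varepsilon,$$

*where $C_1$ depends only on $\kappa$ and the constants of the design.*

**Proof.** By compactness, $g^\circ$ takes finitely many values on $F$. Fix one of them and put $a=f-g^\circ$ and $b=\eta'\varepsilon/16$. As before,

$$e^{i\theta_j(\xi_t+a(X_t))}=e^{i\theta_j\xi_t}(1+H_j(X_t)),\qquad|H_j|\le|\theta_j|\|a\|_\infty.$$

For each $|\tau|\ge bn$, Proposition 5.1(i), (ii) and (5.3) give, with probability $1-o(1)$ uniformly in $\tau$,

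$$T_\tau(\xi+a(X))\le N_\tau(\psi(\xi))+2C_0\sqrt\varepsilon\,\Lambda_n+\frac{2C_0\Theta\|a\|_\infty}{b\sqrt\varepsilon}\Lambda_n.$$

By Proposition 5.1(i), the right-hand side is at most $C\Lambda_n$ with probability $1-o(1)$. In case (ii) we have $\|a\|_\infty\le2\delta$, so the last term is at most $64C_0\varepsilon^{3/2}$. The first term is then at most $\|\kappa\|_2\sigma_n+o_{\mathbf P}(1)$, by Proposition 5.1(iii).

In either case, the expected number of shifts $bn\le|\tau|\le L$ violating the announced bound is $o(n)$. There are at most $2bn+1\le k/2+1$ other shifts. Since $k\asymp n$, with probability tending to one fewer than $k$ shifts violate the bound. □

### 5.3 Proof of Theorem 4.2

Fix $\varepsilon$ smaller than each of $\varrho/4$, $d/(2s+d)$ and $2s'/(2s'+d)$.

*Choice of a frequency.* At least $\varrho m/2$ of the $\xi_t$, $t\in I$, lie in an interval of length $B$. Take an integer $n_0\ge16/\varrho^2$ and a rational $\theta_0\in(0,1/(n_0B)]$. The Fejér kernel $\sum_{|j|<n_0}(1-|j|/n_0)e^{ijx}$ is nonnegative, and it is at least $n_0/2$ for $|x|\le1/n_0$. Averaging it over $x=\theta_0(\xi_t-\xi_{t'})$, $t,t'\in I$, gives

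$$\sum_{|j|<n_0}\Big(1-\frac{|j|}{n_0}\Big)\Big|\frac1m\sum_{t\in I}e^{ij\theta_0\xi_t}\Big|^2\ge\frac{n_0\varrho^2}8.$$

The term $j=0$ is at most $n_0\varrho^2/16$. Hence, for some $\theta$ in the fixed finite set $\{\theta_0,\dots,(n_0-1)\theta_0\}$, the vector $u_t=e^{i\theta\xi_t}$ satisfies $|\bar u|\ge\varrho/4$.

*A local bound.* Let $\chi(v)=\prod_l(1-v_l^2)_+$. We use the triples with score $e^{i\theta y}$ and kernels $v^\nu\chi(v)$, $\nu\in\{0,\dots,r\}^d$. We work on the event where Proposition 5.2(i) holds for them, and where Proposition 5.1(i) holds at $\tau=0$ for the vectors $u$ and $1$ and all kernels $v^\nu\chi(v)$, $\nu\in\{0,\dots,2r\}^d$.

Let $g\in\widehat C_n\cap F$. Put $\Delta=f-g$, $G=e^{i\theta\Delta}$ and $y_t=u_tG(X_t)$. By the algebra property, $\|G\|_{B^s_{p,\infty}}\le C$. Choose $j_0\le j_1$ with

$$2^{j_0}\asymp\lambda_n^{-2/(2s+d)},\qquad2^{j_1}\asymp\lambda_n^{-2/(2s'+d)},$$

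and put $\lambda_{n,j}=\lambda_n2^{jd/2}$. Let $Q=z+h\Omega_1$ be a dyadic cube of side $2^{-j}$, with $j_0\le j\le j_1$. For large $n$ we have $(z,h)\in\mathcal Z$. For each kernel $\kappa$ of our triples, (4.2) gives

$$\frac1{mh^d}\Big|\sum_{t\in I}(u_tG(X_t)-\bar y)\kappa_{z,h}(X_t)\Big|\le C\lambda_{n,j}.$$

Replace $G$ by its best polynomial approximation $P$ on $Q$. This costs at most $C\operatorname{osc}(G,Q)$, because $\sum_t\chi_{z,h}(X_t)\le Cmh^d$. Since $|P|\le2$ on $Q$, the coefficients of $v\mapsto P(z+hv)$ are bounded. We may thus replace the sum by its expectation, monomial by monomial, at a cost of $C\lambda_{n,j}$. With $\Pi(v)=\bar uP(z+hv)-\bar y$, we obtain

$$\Big|\int v^\nu\chi(v)\Pi(v)q(z+hv)\,dv\Big|\le C\big(\operatorname{osc}(G,Q)+\lambda_{n,j}\big),\qquad\nu\in\{0,\dots,r\}^d.$$

By **H4**, the Gram matrix of these monomials for the weight $\chi(v)q(z+hv)$ has a uniformly bounded inverse. Hence $\Phi=|\bar uG-\bar y|$ satisfies

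$$\sup_Q\Phi\le C_*\big(\operatorname{osc}(G,Q)+\lambda_{n,j}\big). \tag{5.5}$$

*Global bounds.* Taking $j=j_1$ and using (3.1),

$$\|\Phi\|_\infty\le C\lambda_{n,j_1}\le C\lambda_n^{2s'/(2s'+d)}.$$

For $p=\infty$, this is also the required $\mathbb L_2$ bound on $\Phi$. For $p<\infty$, (3.1) and (5.5) show that $\{\Phi>2C_*\lambda_{n,j}\}$ has volume at most $C(2^{-js}/\lambda_{n,j})^p$. Therefore

$$\|\Phi\|_2^2\le C\lambda_{n,j_0}^2+C\sum_{j=j_0}^{j_1}\lambda_{n,j}^2\big(2^{-js}/\lambda_{n,j}\big)^p\le C\lambda_{n,j_0}^2\le C\lambda_n^{4s/(2s+d)}.$$

Here we used that $2^{-j_0s}\asymp\lambda_{n,j_0}$ and that the series has ratio $2^{d-p(s+d/2)}<1$.

Finally, $G$ is uniformly within $o(1)$ of the constant $\bar y/\bar u$. Since $\Delta$ is continuous and the cube is connected, $\theta\Delta$ ranges in an interval of length $o(1)$. Thus

$$|\Delta(x)-\Delta(x')|\le C|G(x)-G(x')|\le C(\Phi(x)+\Phi(x')).$$

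Integrating in $x'$ and using $\int\Delta=0$ transfers both bounds from $\Phi$ to $\Delta$. They hold for all $g\in\widehat C_n\cap F$ at once, which proves the theorem. □

### 5.4 Proof of Theorem 4.3

For $\sigma>0$, define $h$ by

$$Mh^s=\sigma\Big(\frac{2d\ln n}{(2s+d)nh^d}\Big)^{1/2}. \tag{5.6}$$

Then $Mh^s=\rho_n(\sigma)$ and $\ln h^{-d}\sim d(\ln n)/(2s+d)$.

**(i)** Since $\sigma$ can be decreased, it suffices to prove that $W_n\le(A+4\zeta)Mh^s$ with probability tending to one, for every $\zeta>0$. All bounds below are uniform in $f\in F$. The class $F$ lies in a ball of $B^s_{\infty,\infty}$. By the preceding proof, with probability tending to one,

$$\|f-g\|_\infty\le C_2Mh^s\quad\text{for all }g\in\widehat C_n\cap F. \tag{5.7}$$

*Choice of a triple.* Take $R,\kappa_0,b_0$ from Lemma 3.1(i). Our kernels with this $R$ are dense in $\mathbb L_2(\Omega_R)$. Choose one with

$$\|\kappa-\kappa_0\|_2\le\zeta,\qquad C_2\|\kappa-\kappa_0\|_1\le\zeta,\qquad\textstyle\int\kappa\ne0.$$

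By the definition of $\mathcal I$, some $\psi\in C_c^1$ satisfies

$$\operatorname{Var}_\mu(\psi)^{1/2}<\sigma\Big|\int\psi'd\mu\Big|.$$

Periodize it with a large period $2\pi/\theta$, where $\theta$ is rational. Approximate the result in $C^1$ by a real trigonometric polynomial with rational coefficients, and remove the constant term. This gives a real score, again denoted by $\psi$, satisfying the same strict inequality.

Let $b_n=m^{-1}\sum_{t\in I}\psi'(\xi_t)$. The empirical distributions of the noise on $I$ and on $\{1,\dots,n\}$ differ by at most $2\varepsilon$ in total variation. By **H2**, $\sigma_n^2$ and $b_n$ are therefore within $O(\varepsilon)+o(1)$ of $\operatorname{Var}_\mu(\psi)$ and $\int\psi'd\mu$.

Choose $\varepsilon$ so small that, for large $n$, the bandwidth $h$ is admissible, $b_n$ is bounded away from zero, and

$$\frac{\|\kappa\|_2\sigma_n+C_1\sqrt\varepsilon}{(1-\varepsilon)|b_n|}\cdot\frac{\Gamma_h}{mh^d}\le(\|\kappa\|_2+\zeta/2)Mh^s. \tag{5.8}$$

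This is possible by (5.6).

*Linearization.* For $g\in\widehat C_n\cap F$ and $\Delta=f-g$, (5.7) gives

$$D_t:=\psi(\xi_t+\Delta(X_t))-\psi(\xi_t)=\psi'(\xi_t)\Delta(X_t)+O(h^{2s}).$$

For $z\in J_h=[Rh,1-Rh]^d$, the functions $v\mapsto h^{-s}\Delta(z+hv)$ have bounded sup-norm and Hölder seminorm. They lie in a fixed compact subset of $C(\Omega_R)$, so they are approximated to any given accuracy by finitely many polynomials $P$. Apply Proposition 5.1(i) to the kernels $\kappa P$ with the bounded vector $\psi'(\xi)$, and to $|\kappa|$ with the vector $1$. Uniformly in $z\in J_h$ and in $g$, we obtain

$$\frac1{mh^d}\sum_{t\in I}D_t\kappa_{z,h}(X_t)=b_n\int\kappa(v)\Delta(z+hv)\,dv+o_{\mathbf P}(h^s). \tag{5.9}$$

Integrate (5.9) over $z\in J_h$. Only a fraction $O_{\mathbf P}(h)$ of the design points is within $2Rh$ of the boundary, so the left-hand side becomes $\bar D\int\kappa+O_{\mathbf P}(h^{s+1})$. Since $\int\Delta=0$, the right-hand side becomes $o_{\mathbf P}(h^s)$. Thus $\bar D=o_{\mathbf P}(h^s)$, and (5.9) remains true with $D_t-\bar D$ in place of $D_t$.

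*Conclusion.* By (5.7), Proposition 5.2(ii) applies to all $g\in\widehat C_n\cap F$. Combine it with (4.2), (5.8) and the centered form of (5.9). With probability tending to one,

$$\Big|Z(z)+\int\kappa(v)(f-g)(z+hv)\,dv\Big|\le(\|\kappa\|_2+\zeta)Mh^s$$

for all such $g$ and all $z\in J$, where

$$Z(z)=\frac1{b_nmh^d}\sum_{t\in I}\big(\psi(\xi_t)-\overline{\psi(\xi)}\big)\kappa_{z,h}(X_t)$$

does not depend on $g$.

Take $g,g'\in\widehat C_n\cap F$ and put $w=(g-g')/2$. Subtraction eliminates $Z(z)$ and gives the same bound for $|\int\kappa(v)w(z+hv)dv|$. Moreover $[w]_s\le M$ and $\|w\|_\infty\le C_2Mh^s$. By Lemma 3.1(i),

$$|w(z)|\le\big(\|\kappa\|_2+\zeta+C_2\|\kappa-\kappa_0\|_1+b_0\big)Mh^s\le(A+4\zeta)Mh^s.$$

**(ii)** We use the random signs of [16] and [7], together with the following testing bound, proved in Section 5.6.

**Lemma 5.2.** *Let the $\xi_t$ be i.i.d. with $\mathcal I<\infty$, and let $\vartheta$ be an independent uniform sign. Observe finitely many variables $\vartheta a_t+\xi_t$, and put $S^2=\mathcal I\sum_ta_t^2$. As $\max_t|a_t|\to0$, every estimate of $\vartheta$ errs with probability at least $\frac12\exp(-(1+o(1))S^2/2-CS)$.*

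Use (5.6) with $\mathcal I^{-1/2}$ in place of $\sigma$. By Lemma 3.1(ii), choose $g$ with $g(0)Mh^s>A\rho_n(\sigma)$. Place $n_0\asymp h^{-d}$ points $z_j\in J$ at mutual distances at least $R'h$, and set

$$f_\vartheta(x)=Mh^s\sum_j\vartheta_jg((x-z_j)/h),\qquad\vartheta\in\{-1,1\}^{n_0}.$$

The derivatives of $g$ of order $r_s$ are bounded. Hence, for a large fixed $R'$, the supports are disjoint and $[f_\vartheta]_s\le M$. So $f_\vartheta\in F$ for large $n$.

Let the signs be independent and uniform. Given the design, we face $n_0$ independent problems as in Lemma 5.2. The parameter $S_j^2$ of the $j$-th has mean

$$\mathcal InM^2h^{2s+d}\|g\|_2^2\sim2\|g\|_2^2\ln n_0$$

and relative variance $O(1/(nh^d))$. Fix $c\in(\|g\|_2^2,1)$. With probability tending to one, at least half of the $S_j^2$ are at most $2c\ln n_0$. The conditional probability of recovering all signs is then at most

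$$(1-n_0^{-c-o(1)})^{n_0/2}\to0.$$

An estimator whose error on $J$ is less than $g(0)Mh^s$ recovers all signs. This proves (ii). □

### 5.5 Proof of Theorem 4.4

Let $h^{2s+d}=c_0(\ln n)^2/n$ and $\ell=\lfloor c_1\ln n\rfloor$, where $0<c_1<d/(6\beta(2s+d))$. Take $n_0=\lfloor h^{-d/2}\rfloor$ disjoint cubes $Q_j=z_j+[0,h]^d$ in $J$. Their union $U$ has volume $|U|\le h^{d/2}$.

*The design.* Mark the integers independently with probability $\pi_0$. Call a mark isolated if there is no other mark within distance $\ell$. For each isolated mark $t$, independently choose $j$ uniformly and $V$ uniformly on $[0,1]^d$, and let the design cross $Q_j$:

$$X_{t+l}=z_j+h\big((l+V_1)/\ell,V_2,\dots,V_d\big),\qquad0\le l<\ell.$$

At all other times, draw $X_t$ independently and uniformly outside $U$. Choose $\pi_0\le2|U|/\ell$ such that $\ell\pi_0(1-\pi_0)^{2\ell}=|U|$. The design is then stationary with uniform marginal.

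Each $X_t$ is a function of independent inputs attached to the times in $[t-2\ell,t+\ell]$, so $\alpha_j=0$ for $j>3\ell$. Given that $[-2\ell,2\ell]$ contains no mark, $(X_t)_{t\le0}$ and $(X_t)_{t\ge1}$ are independent. Hence, for large $n$,

$$\alpha_1\le3(4\ell+1)\pi_0\le30h^{d/2}\le\gamma e^{-3\beta\ell},$$

and **H3** holds.

*The noise.* Take the stationary Gaussian AR(1) process with variance one and coefficient $\phi=1-1/\ell$. Its correlations sum to $O(\ln n)$, so the fraction of its values in $[-1,1]$ converges in probability to a positive constant.

*The hypotheses.* Let $g\ne0$ be smooth and supported in $(0,1)^d$, with $\int g=0$ and $[g]_s\le1$. The functions $f_j=Mh^sg((\cdot-z_j)/h)$ belong to $F$ for large $n$, and they are $Mh^s\|g\|_\infty$ apart on $J$.

Put $a_t=f_j(X_t)$. Since $g$ is Lipschitz and vanishes on the faces of the cube, $|a_t-\phi a_{t-1}|\le Ch^s/\ell$. This quantity is zero unless $X_t$ or $X_{t-1}$ lies in $Q_j$. As $1-\phi^2\ge1/\ell$, the Kullback–Leibler divergence of the law under $f_j$ from the law under $f=0$ is

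$$\frac12\mathbf E\Big(a_1^2+\sum_{t=2}^n\frac{(a_t-\phi a_{t-1})^2}{1-\phi^2}\Big)\le Ch^{2s+d}(1+n/\ell)\le Cc_0\ln n.$$

Since $\ln n_0\sim d(\ln n)/(2(2s+d))$, Lemma A.3 gives the result for $c_0$ small enough. □

### 5.6 Proof of the auxiliary results

**Proof of Lemma 3.1.** On any unit cube, the derivatives of $g$ up to order $r_s$ are bounded by $C(\|g\|_2+[g]_s)$. This follows from Taylor's formula and the equivalence of norms on polynomials. Hence $A<\infty$, and clearly $A>0$. Define $A_R$ like $A$, with $\Omega_R$ in place of $\mathbb R^d$. The Arzelà–Ascoli theorem and Fatou's lemma give $A_R\downarrow A$.

Choose $R$ with $A_R\le A+\zeta$. On pairs $(g_1,g_2)$, with $g_1\in\mathbb L_2(\Omega_R)$ and $g_2$ Hölder, consider the seminorm $A_R\max(\|g_1\|_2,[g_2]_s)$. It dominates the functional $(g,g)\mapsto g(0)$ on the diagonal. A Hahn–Banach extension has the form $\int\kappa_0g_1+\mathcal L(g_2)$, with $|\mathcal L(g)|\le b_0[g]_s$ and $\|\kappa_0\|_2+b_0\le A_R$. This is (i).

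For (ii), multiply a nearly extremal $g$ by $\chi(\cdot/R)$, where $\chi$ is a smooth cutoff with $0\le\chi\le1$ and $\chi(0)=1$. By the derivative bounds and Leibniz's rule, the seminorm of the product is at most $1+o(1)$ as $R\to\infty$. Next subtract the multiple of $R'^{-d}\chi(\cdot/R')$ that makes the integral zero. As $R'\to\infty$, its sup-norm, $\mathbb L_2$ norm and seminorm tend to zero. Finally multiply by a constant slightly smaller than one. □

**Proof of Lemma 5.1.** Let $\ell=\lceil(\ln n)^3\rceil$ and $n_1=\lceil\ln n\rceil$. Cut $I'$ into consecutive blocks of length $\ell$, the last possibly shorter. Some residue class of blocks modulo $n_1$ carries at most a fraction $1/n_1$ of $\sum u_t^2$. These blocks form one family of intervals, and the remaining stretches form a second. Within each family, the intervals have length at most $n_1\ell$ and are at least $\ell$ apart.

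Fix a family, and let $U_1,U_2,\dots$ be the sums over its intervals. They are centered and bounded by $B_0=2n_1\ell$. Their variances sum to at most $V_0=V(\varphi)\sum u_t^2$, where the sum runs over the family. Let $U_l^*$ be independent copies and put $S^*=\sum U_l^*$. Expanding the $p$-th power and applying Lemma A.2 at most $p$ times to each monomial,

$$\Big|\mathbf E\Big(\sum U_l\Big)^p-\mathbf E(S^*)^p\Big|\le4p\,\alpha_\ell(nB_0)^p\le1$$

for large $n$.

Put $V_1=\max(V_0,pB_0^2n_1^2)$ and $\lambda=(p/V_1)^{1/2}$, so that $\lambda B_0\le1/n_1$. From $e^x\le1+x+x^2e^{|x|}/2$ we get $\mathbf Ee^{\pm\lambda S^*}\le\exp(pe^{1/n_1}/2)$. Since $|x|^p\le(p/(e\lambda))^pe^{\lambda|x|}$,

$$(\mathbf E(S^*)^p)^{1/p}\le(1+o(1))(pV_1/e)^{1/2}\le(1+o(1))(pV_0/e)^{1/2}+O((\ln n)^6).$$

Adding the bounds for the two families proves the first assertion.

For the second, each monomial of $S^p$ is a function of $(X_t)_{t\in I'}$ times a function of $(X_{t-\tau})_{t\in I'}$. By Lemma A.2, replacing the latter vector by an independent copy changes $\mathbf ES^p$ by at most $4\alpha_\ell(2n)^p\le1$. Now condition on this copy and apply the first assertion. □

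**Proof of Lemma 5.2.** Let $p$ be the noise density. For $a=a_t$, write $x=\sqrt{p(\cdot-a)}$ and $y=\sqrt{p(\cdot+a)}$. Since $\mathcal I<\infty$, we have $(x-y)/a\to-2(\sqrt p)'$ in $\mathbb L_2$ as $a\to0$. Thus

$$\int(x-y)^2=(1+o(1))\mathcal Ia^2,\qquad\int xy=1-(1+o(1))\mathcal Ia^2/2.$$

Let $\mathbf Q$ be the product over $t$ of the densities $xy/\int xy$, and let $\mathcal R$ be the sum over $t$ of $\ln(x/y)$. The Bayes error equals

$$\frac12\Big(\prod_t\int xy\Big)\mathbf E_{\mathbf Q}e^{-|\mathcal R|}\ge\frac12\exp\big(-(1+o(1))S^2/2-\mathbf E_{\mathbf Q}|\mathcal R|\big),$$

by Jensen's inequality. We use the elementary inequalities

$$xy\ln^2(x/y)\le(x-y)^2,\qquad\Big|xy\ln(x/y)-\frac{x^2-y^2}2\Big|\le C\frac{|x-y|^3}{x+y}.$$

The first gives $\operatorname{Var}_{\mathbf Q}(\mathcal R)\le CS^2$.

For the second, $(x-y)^2/a^2$ converges in $\mathbb L_1$ to a function vanishing almost everywhere on $\{p=0\}$. The ratio $|x-y|/(x+y)$ is at most one and tends to zero on $\{p>0\}$. Hence $\int|x-y|^3/(x+y)=o(a^2)$. Since $\int(x^2-y^2)=0$, we get $\mathbf E_{\mathbf Q}\mathcal R=o(S^2)$. Therefore $\mathbf E_{\mathbf Q}|\mathcal R|\le o(S^2)+CS$. □

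## Appendix

We have used the following known results.

**Lemma A.1** ([14, Theorem 2]). *If $(T_\tau)_{\tau\in\mathbb Z}$ is a real stationary sequence, the probability that at most $k$ indices $|\tau|\le L$ satisfy $T_\tau\ge T_0$ is at most $k/(L+1)$.*

**Lemma A.2** (see [9]). *If $U$ and $V$ are bounded real variables, measurable with respect to $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge j)$ respectively, then $|\operatorname{Cov}(U,V)|\le4\alpha_j\|U\|_\infty\|V\|_\infty$.*

**Lemma A.3** (Fano; see [24]). *Suppose that $n_0\ge2$ probability measures each have Kullback–Leibler divergence at most $\mathcal K$ from a common probability measure. Then every rule for identifying one of them has average error probability at least $1-(\mathcal K+\ln2)/\ln n_0$.*

## References

[1] Bertin K., *Minimax exact constant in sup-norm for nonparametric regression with random design*, J. Statist. Plann. Inference **123** (2004), 225–242.

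[2] Caron Parte E., Dedecker J., Michel B., *Choosing the penalty in nonparametric regression: short and long-range dependence*, arXiv:2609.29231, 2026.

[3] Chesneau C., *On the adaptive wavelet estimation of a multidimensional regression function under α-mixing dependence: Beyond the standard assumptions on the noise*, Comment. Math. Univ. Carolin. **54** (2013), 527–556.

[4] Csáji B.Cs., Horváth B., *MiNCE: Nonparametric, strongly consistent confidence envelopes for band-limited functions and their smoothed spectra*, arXiv:2609.09436, 2026.

[5] Davies P.L., Kovac A., Meise M., *Nonparametric regression, confidence regions and regularization*, Ann. Statist. **37** (2009), 2597–2625.

[6] DeVore R., Popov V., *Interpolation of Besov spaces*, Trans. Amer. Math. Soc. **305** (1988), 397–414.

[7] Donoho D.L., *Asymptotic minimax risk for sup-norm loss: solution via optimal recovery*, Probab. Theory Related Fields **99** (1994), 145–170.

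[8] d'Orsi T., Novikov G., Steurer D., *Consistent regression when oblivious outliers overwhelm*, Proc. 38th International Conference on Machine Learning, 2021.

[9] Doukhan P., *Mixing. Properties and Examples*, Lecture Notes in Statistics, 85, Springer, New York, 1994.

[10] Dümbgen L., Johns R.B., *Confidence bands for isotonic median curves using sign tests*, J. Comput. Graph. Statist. **13** (2004), 519–533.

[11] Efromovich S., *How to overcome the curse of long-memory errors*, IEEE Trans. Inform. Theory **45** (1999), 1735–1741.

[12] Feuerverger A., McDunnough P., *On the efficiency of empirical characteristic function procedures*, J. Roy. Statist. Soc. Ser. B **43** (1981), 20–27.

[13] Gaïffas S., *Sharp estimation in sup norm with random design*, Statist. Probab. Lett. **77** (2007), 782–794.

[14] Harris K.D., *A shift test for independence in generic time series*, arXiv:2012.06862, 2020.

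[15] Huber P.J., *Robust Statistics*, Wiley, New York, 1981.

[16] Korostelev A.P., *An asymptotically minimax regression estimator in the uniform norm up to exact constant*, Theory Probab. Appl. **38** (1993), 737–743.

[17] Kulik R., Raimondo M., *Wavelet regression in random design with heteroscedastic dependent errors*, Ann. Statist. **37** (2009), 3396–3430.

[18] Liang R., Dyson S., Barber R.F., Holz D.E., *False positive control in time series coincidence detection*, arXiv:2512.17372, 2025.

[19] Lovas A., Tukora M., *Robust nonparametric methods for α-mixing sequences via median-of-means*, arXiv:2610.15974, 2026.

[20] Low M.G., *On nonparametric confidence intervals*, Ann. Statist. **25** (1997), 2547–2554.

[21] Nemirovski A., *Topics in non-parametric statistics*, in Lecture Notes in Mathematics, 1738, Springer, Berlin, 2000.

[22] Stone C.J., *Adaptive maximum likelihood estimators of a location parameter*, Ann. Statist. **3** (1975), 267–284.

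[23] Triebel H., *Theory of Function Spaces*, I and II, Birkhäuser, Basel, 1983 and 1992.

[24] Tsybakov A.B., *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[25] Yang Y., *Nonparametric regression with dependent errors*, Bernoulli **7** (2001), 633–655.

[26] Zhao Z., Wu W.B., *Confidence bands in nonparametric time series regression*, Ann. Statist. **36** (2008), 1854–1878.
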